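# THE SINKHORN-KNOPP ALGORITHM CAN RANK PAGES BACKWARDS FOR EXPONENTIALLY MANY STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Knight proposed ranking web pages by the factors that scale $G+\gamma ee^T$ to doubly stochastic form, where $G$ is the connectivity matrix. The Sinkhorn-Knopp algorithm converges linearly to these factors. We show that its convergence to their order can be exponentially slow. For every $\eta\in(0,1)$ and all large even $n$ we construct a connected undirected graph on $n$ pages, of maximum degree $O(\eta^{-2})$, on which the algorithm puts a fraction $1-\eta$ of all pairs of pages in the wrong order at every step from $3$ to $2^{\eta n/150}$. Here the algorithm runs in exact arithmetic from its standard starting vector. The same graph works for hubs and authorities and for every $\gamma\ge0$, although for fixed $n\gamma>0$ the scores converge at a rate independent of $n$.

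When $n\gamma$ is a fixed positive rational, we prove that the worst-case number of steps needed to order all untied pages is $2^{\Theta(n)}$ for even $n$. PageRank with a fixed rational damping factor needs $O(n\log n)$.

**Key words.** Matrix balancing, Sinkhorn-Knopp algorithm, convergence in rank, PageRank, lower bounds.

**AMS subject classifications.** 15B51, 65F35, 05C50, 68Q25.

## 1. Introduction.

Let $G$ be the connectivity matrix of a graph on $n$ pages, let $e$ be a vector of ones, and scale the rows and columns of $G+\gamma ee^T$ to make it doubly stochastic. Knight [9] observed that the row and column factors measure the significance of the pages as authorities and as hubs. He determined the asymptotic rate at which the Sinkhorn-Knopp (SK) algorithm finds these factors, and argued that with $0.01\le n\gamma\le1$ the ranking costs about as much to compute as PageRank.

A rate of convergence concerns scores, whereas a ranking is an order. For PageRank, fast convergence of the scores gives the exact order of all untied pages after polynomially many steps. We show that Knight's results cannot be strengthened in this way. On suitable graphs of bounded degree, the exact SK iterates order almost all pairs of pages backwards for exponentially many steps, and no choice of $\gamma$ prevents it. The reason is that the iteration is nonlinear and can square the difference between two scores. Repeated squaring produces doubly exponentially small differences between true scores. Squaring a transient error produces a perturbation of fixed sign, which we can direct against them.

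In §2 we review earlier work and treat PageRank and HITS for comparison. In §3 we describe the class of matrices we use, and in §4 we give the construction. The main result, Theorem 5.1, is in §5, together with its consequence for the usual stopping criterion. In §6 we prove an exponential upper bound for the damped algorithm.

## 2. Convergence in score and convergence in rank.

We write $\mathcal D(x)=\operatorname{diag}(x)$ and take quotients of vectors entrywise. The SK algorithm for a nonnegative matrix $A$ is

$$r_0=e,\qquad c_{k+1}=\frac{e}{A^Tr_k},\qquad r_{k+1}=\frac{e}{Ac_{k+1}}. \tag{2.1}$$

Arithmetic is exact throughout. If $A$ is fully indecomposable, the iterates converge to positive vectors $r_*,c_*$ for which $P=\mathcal D(r_*)A\mathcal D(c_*)$ is doubly stochastic, and such vectors are unique up to a scalar factor [13]. For ranking we take $A=G+\gamma ee^T$. A smaller entry of $r_*$ means a better authority, and a smaller entry of $c_*$ a better hub.

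Convergence of the scores is well understood. Its asymptotic rate is the square of the second singular value of $P$ [9], and He [6] has given a global iteration bound in terms of this singular value and the size of the scaling factors. Lower bounds and sharp sublinear rates for the errors in the row and column sums are discussed in [5, 14]. We will use Hilbert's projective metric

$$d(x,y)=\log\max_{u,v}\frac{x(u)\,y(v)}{x(v)\,y(u)},$$

where $x(u)$ is the entry of $x$ at $u$. By Birkhoff's theorem [1, 4], a positive matrix whose entries differ by a factor of at most $\kappa$ contracts this metric by $(\kappa-1)/(\kappa+1)$. Hence, for $\gamma>0$ and $k\ge1$,

$$d(r_k,r_*),\ d(c_k,c_*)\le(1+2\gamma)^{-(2k-1)}d(e,r_*). \tag{2.2}$$

To measure convergence in rank, call a pair of pages $u,v$ *inverted* in $r_k$ if

$$(r_k(u)-r_k(v))(r_*(u)-r_*(v))<0,$$

and likewise for $c_k$. Let $R(G,\gamma)$ be the first step from which onwards every strict inequality between entries of $r_*$ holds in $r_k$, and every one between entries of $c_*$ holds in $c_k$. Nothing is required of pages whose true scores are tied.

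The closest earlier work is that of Peserico and Pretto [10, 11], who showed that Kleinberg's HITS algorithm [8] can need exponentially many steps to identify its top pages. We know of no corresponding study of the SK algorithm. For HITS, a delay of this length requires an exponentially small spectral gap, and for PageRank it cannot occur. These facts follow from standard separation arguments, which we include for comparison.

PROPOSITION 2.1. *Let $G\neq0$ be a zero-one matrix of order $n\ge2$.*

1. *For a fixed rational damping factor $\alpha\in(0,1)$, the power method orders all pages of distinct PageRank correctly after $O(n\log n)$ steps.*
2. *Let $S=G^TG$ or $GG^T$, with distinct eigenvalues $\lambda_1>\lambda_2>\cdots$, and put $\lambda_2=0$ if there is only one. Every strict inequality between entries of $\lim\lambda_1^{-k}S^ke$ holds in $S^ke$ after $O(n^2\log n/(1-\lambda_2/\lambda_1))$ steps.*

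*Proof.* 1. Let $\alpha=p/q$, let $Q$ be the column stochastic link matrix, and let $D$ be the diagonal matrix of outdegrees, dangling pages being linked to every page. The matrix $F=qD-pQD$ has integer entries, $|\det F|\le(2qn)^n$, and the PageRank vector is $(q-p)DF^{-1}e/n$. So distinct scores differ by at least $n^{-1}(2qn)^{-n}$. The error in the 1-norm after $k$ steps is at most $2\alpha^k$.

2. Let $\Pi$ be the orthogonal projector onto the dominant eigenspace, and let $z$ be a difference of two coordinate vectors with $z^T\Pi e\ne0$. The number

$$z^T\prod_{i\ge2}(S-\lambda_iI)\,e=z^T\Pi e\prod_{i\ge2}(\lambda_1-\lambda_i)$$

is a nonzero element of $\mathbb Z[\lambda_1]$. Its at most $n$ conjugates have the same form with another eigenvalue omitted, so their moduli are at most $n^{2n}$. Their product is a nonzero integer, and hence $|z^T\Pi e|\ge n^{-2n^2}$. Finally, $|z^T(\lambda_1^{-k}S^k-\Pi)e|\le\sqrt{2n}\,(\lambda_2/\lambda_1)^k$. □

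Balancing factors solve quadratic equations, and their algebraic degree can be much larger than $n$; see Rowland and Wu [12]. Repeated squaring is the classical way to obtain doubly exponentially small numbers from such equations (see [7, Example 13]). We have to carry it out in an unweighted undirected graph, where every influence runs in both directions, and to control all of the iterates as well as the limit.

## 3. Balancing matrices built from cells.

If $A$ is symmetric and fully indecomposable, there is a unique positive $x_*$ with $x_*=e/(Ax_*)$, and both $r_*$ and $c_*$ are multiples of it. The iteration

$$x_0=e,\qquad x_{m+1}=e/(Ax_m) \tag{3.1}$$

gives $r_k=x_{2k}$ and $c_k=x_{2k-1}$ [9, §§3–4].

We describe our examples by partitioning $N$ vertices into *cells* and adding undirected *links* between distinct vertices. Let $B_{uv}$ be the number of links between $u$ and $v$, plus one if $u$ and $v$ lie in the same cell. In particular $B_{vv}=1$. The *degree* of a vertex is its row sum in $B$, and $\Delta$ denotes an upper bound on the degrees. In every example $B$ will be irreducible and its largest entry will be $2$.

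To obtain a simple graph on $n=2N$ pages, replace each off-diagonal entry $0$, $1$ or $2$ of $B$ by the $2\times2$ zero, identity or all-ones matrix, respectively. Replace each diagonal entry by $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The result $G$ is the matrix of a connected undirected graph without loops, of maximum degree at most $\Delta$. Exchanging the two rows in every block row gives a symmetric matrix with positive diagonal. That matrix is irreducible, because $B$ is irreducible and has an entry $2$. So $G$ is fully indecomposable [2], and we may allow $\gamma=0$.

The two pages that replace a vertex have equal entries in every iterate. These entries are given by (3.1) with $A$ replaced by the $N\times N$ matrix $W=B+2\gamma ee^T$, and we work with $W$ from now on. Put

$$t=n\gamma,\qquad \tau=\frac1{1+t},\qquad \beta=(\Delta+1)^2,\qquad \Lambda=\Delta\beta.$$

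In §§3–4 the letters $c$ and $C$ denote positive constants that depend only on $\Delta$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. In particular, these constants do not depend on $\gamma$, $n$ or $m$.

LEMMA 3.1. *The entries of $x_*$ differ by a factor of at most $\beta$, as do those of each $x_m$. Furthermore,*

$$d(x_m,x_*)\le(1+t/\Lambda)^{-m}\log(\Delta+1).$$

*Proof.* Since $B_{vv}=1$, we have $x_*(v)\le1$. With $g=2\gamma e^Tx_*$ it follows that $\max(1,g)\le1/x_*(v)\le g+\Delta$. Thus $d(e,x_*)\le\log(\Delta+1)$.

The Jacobian of the map $\log x\mapsto\log Wx$ is row stochastic, with entries $W_{vu}x(u)/(Wx)(v)$. On the set $d(x,e)\le\log\beta$, which is convex in $\log x$, each of its rows dominates the vector

$$\frac{2\gamma x^T}{2\gamma e^Tx+\Delta\max x}.$$

The entries of this vector sum to at least $t/(t+\Lambda)$. The Jacobian therefore contracts the seminorm $\max z-\min z$ by $\Lambda/(t+\Lambda)$. Integrating along the segment from $\log x_*$ to $\log x_m$ proves the estimate by induction. The iterates stay in the set because $d(x_m,e)\le d(x_m,x_*)+d(x_*,e)\le\log\beta$. □

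We split the iteration as

$$x_{m+1}(v)=\frac1{s_m(v)+h_m(v)}.$$

Here $h_m(v)$ is the sum of $x_m$ over the vertices linked to $v$, with multiplicity. The *cell term* $s_m(v)$ is $2\gamma e^Tx_m$ plus the sum of $x_m$ over the cell of $v$. It is the same for all vertices of a cell.

Let $\mu_m=\min_v x_m(v)$. By Lemma 3.1, $s_m(v)\ge\mu_m/\tau$ and $h_m(v)\le\Lambda\mu_m$, and

$$x_m(v)\asymp\mu_m,\qquad s_m(v)+h_m(v)\asymp\mu_m/\tau,\qquad\mu_m\mu_{m+1}\asymp\tau. \tag{3.2}$$

The derivative of $\log(s+h)$ with respect to $\log h$ is $h/(s+h)$. So if $u$ and $v$ share a cell and both have links, then

$$\log\frac{x_{m+1}(u)}{x_{m+1}(v)}=-\vartheta\log\frac{h_m(u)}{h_m(v)}\quad\text{for some }\vartheta\in[0,\theta],\qquad\theta=\frac{\Lambda\tau}{1+\Lambda\tau}<1. \tag{3.3}$$

These relations also hold with $x_m$ and $x_{m+1}$ both replaced by $x_*$.

## 4. The rate of convergence in rank.

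We need two sources of asymmetry. The first is extremely small but survives in the limit. The second appears almost at once but vanishes in the limit. Both are read by the following device.

A *pair* $a$ is a cell with two vertices $a^+,a^-$. Its *imbalance* is

$$D_m(a)=\left|\log\frac{x_m(a^+)}{x_m(a^-)}\right|,$$

and $D_*(a)$ is defined in the same way from $x_*$. A *probe from a vertex $z$ to $a$* consists of two new vertices in a common cell, each linked once to $z$. There are two kinds.

- In a *straight* probe, one new vertex is linked twice to $a^+$ and the other twice to $a^-$.
- In a *crossed* probe, each new vertex is linked once to $a^+$ and once to $a^-$.

Probe vertices have no other links. A straight and a crossed probe from the two vertices of a pair form the parity gadget of Cai, Fürer and Immerman [3], with two of its three pairs identified. We use that gadget to square a real number.

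The *value* of a probe is the sum of the entries at its two vertices. Let $s$ be their cell term at time $m$, and put

$$H=s+x_m(z)+x_m(a^+)+x_m(a^-),\qquad\omega=x_m(a^+)-x_m(a^-).$$

At time $m+1$ a crossed probe has value $2/H$, while a straight probe has value

$$\frac1{H+\omega}+\frac1{H-\omega}=\frac2H(1+\phi),\qquad\phi=\frac{\omega^2}{H^2-\omega^2}. \tag{4.1}$$

We have $|\omega|\asymp\mu_mD_m(a)$ and $H\pm\omega\asymp\mu_m/\tau$. Also $|\omega|/H\le\tanh(D_m(a)/2)$, so $1+\phi\le\cosh^2(D_m(a)/2)$. Hence

$$\phi\asymp\tau^2D_m(a)^2,\qquad\log(1+\phi)\le D_m(a)^2/4. \tag{4.2}$$

A probe also feeds back on the pair it reads, but it cannot create an imbalance there:

**(F)** *The contributions of a probe to $h_{m+1}(a^+)$ and $h_{m+1}(a^-)$ have logarithms that differ by at most $D_m(a)$.*

Indeed, the contributions are equal for a crossed probe, and they are $2/(s+x_m(z)+2x_m(a^\pm))$ for a straight one.

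Our first source is a *chain* of pairs $a_0,\dots,a_L$, where $L\ge1$. For $1\le j\le L$ there is a straight probe from $a_j^+$ to $a_{j-1}$ and a crossed probe from $a_j^-$ to $a_{j-1}$. The four vertices of these two probes form a cell. The vertex $a_0^+$ is also linked to one vertex of a *padding cell*, which has between 5 and 10 vertices and no other links. The chain is linked to the rest of the graph only through probes to $a_L$.

LEMMA 4.1. *We have $D_*(a_L)>0$. There is an integer $j_0$, depending only on $\Delta$, such that if $L\ge j_0$ and $Z=2^{L-j_0}$, then*

$$D_*(a_L)\le\sup_mD_m(a_L)\le\Lambda^{-1}(\tau/2)^Z.$$

*Proof.* Suppose that $D_*(a_j)=0$ for some $j\ge1$. Then $h_*(a_j^+)=h_*(a_j^-)$, and by (F) the probes to $a_j$ contribute equally to the two sides. So the two probes from $a_j^\pm$ have equal values. They also have the same $H$, and (4.1) gives $D_*(a_{j-1})=0$. But $D_*(a_0)=0$ is impossible, by (F) and the extra link at $a_0^+$. This proves the first claim.

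Let $\delta_j=\sup_mD_m(a_j)$, which is at most $\log\beta$. For $j\ge1$ we bound the absolute log ratio of the values of the two probes from $a_j^\pm$ in two ways. Comparing their vertices link by link gives the bound $\max(\delta_j,\delta_{j-1})$. Using (4.1) and (4.2) gives the bound $\delta_j+\delta_{j-1}^2/4$. By (F), the remaining terms of $h_m(a_j^+)$ and $h_m(a_j^-)$ can be matched with absolute log ratios at most $\delta_j$. At time $0$ all matched terms are equal. So (3.3) yields

$$\delta_j\le\theta\max(\delta_j,\delta_{j-1}),\qquad\delta_j\le\theta(\delta_j+\delta_{j-1}^2/4).$$

Since $\theta<1$ and $\theta/(1-\theta)=\Lambda\tau\le\Lambda$, these imply

$$\delta_j\le\theta\delta_{j-1},\qquad\Lambda\delta_j\le(\Lambda\delta_{j-1})^2.$$

The first inequality gives $\delta_j\le\Lambda\tau(\Lambda/(1+\Lambda))^{j-1}\log\beta$. Thus $\Lambda\delta_{j_0}\le\tau/2$ for some $j_0$ that depends only on $\Delta$. Now apply the second inequality $L-j_0$ times, and note that $D_m(a_L)\to D_*(a_L)$. □

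Our second source is a *decoy*. It consists of a pair $w$, a cell $\{u_1,u_2,v_1,v_2\}$, and the six links

$$w^+u_1,\quad w^+u_2,\quad w^-v_1,\quad w^-v_2,\quad u_1v_1,\quad u_1v_2.$$

It is linked to the rest of the graph only through probes to $w$. No symmetry exchanges $w^+$ and $w^-$, and the iteration separates them. In the limit, however, a conservation law forces a tie.

LEMMA 4.2. *In a decoy, $D_*(w)=0$. If all degrees in $B$ are at least $5$, then $D_2(w)\ge c\tau^5$ and $D_3(w)\ge c\tau^5$.*

*Proof.* At $x_*$, let $s$ and $s'$ be the cell terms of $u_1$ and $w^+$. Write $p_\pm=x_*(w^\pm)$, $U=x_*(u_1)+x_*(u_2)$ and $V=x_*(v_1)+x_*(v_2)$. Summing the equations $x_*(s_*+h_*)=1$ over $u_1,u_2$, and then over $v_1,v_2$, gives

$$(s+p_+)U+x_*(u_1)V=2=(s+p_-)V+x_*(u_1)V.$$

So $(s+p_+)U$ and $(s+p_-)V$ have a common value $b>0$. The equations at $w^+$ and $w^-$ now say that both $p_+$ and $p_-$ solve

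$$s'y+\frac{by}{s+y}+\kappa y+\sum_\nu\frac{2y}{b_\nu+2y}=1.$$

Here $\kappa$ is the total value of the crossed probes to $w$. The sum runs over the straight probes, and $b_\nu$ is the cell term of such a probe plus the entry at its vertex $z$. The left side increases strictly with $y>0$, so $p_+=p_-$.

For the iterates, note that $x_1(v)=1/(t+\deg v)$. As $w^+$ and $w^-$ have the same degree, $D_0(w)=D_1(w)=0$. By (F), the probes cancel from $h_m(w^+)-h_m(w^-)$ for $m=1,2$. The vertices $u_2,v_1,v_2,u_1$ have degrees $5,6,6,7$, and so

$$h_1(w^+)-h_1(w^-)=\frac1{t+5}+\frac1{t+7}-\frac2{t+6}=\frac{2}{(t+5)(t+6)(t+7)}\ge c\tau^3.$$

Next put $p=1/(t+6)$, $q=1/(t+7)$ and $E=(Wx_1)(u_2)$. Since $p-q=pq$,

$$h_2(w^+)-h_2(w^-)=\frac1E+\frac1{E+2p}-\frac2{E+q}=\frac{2pq(1-E)}{E(E+2p)(E+q)}.$$

Row $u_2$ of $W$ sums to $t+5$, all degrees are at least $5$, and $W_{u_2v_1}\ge1$. Therefore

$$1-E=\sum_vW_{u_2v}\left(\frac1{t+5}-\frac1{t+\deg v}\right)\ge\frac1{(t+5)(t+6)},$$

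and $h_2(w^+)-h_2(w^-)\ge c\tau^4$. Finally, $D_{m+1}(w)\ge\mu_{m+1}|h_m(w^+)-h_m(w^-)|$, while $\mu_2\asymp1$ and $\mu_3\asymp\tau$ by (3.2). □

We now connect the sources to the pages that are to be ranked. Choose integers $K\ge4$ and $M,\ell,L\ge1$, and a permutation $\pi$ of $\{1,\dots,K\}$. Form a tree $Y$ from the complete binary tree of depth $2\ell$ by attaching $M$ *leaves* to each of its $4^\ell$ *bottom vertices*. The construction has three parts.

1. Take $K$ copies of $Y$, whose edges are links. For each $y\in Y$, its copies $y_1,\dots,y_K$ form a cell.
2. Give each bottom vertex $y$ its own decoy. For every $i$, add $K$ probes from $y_i$ to the pair of this decoy, exactly $i$ of them straight. The $2K^2$ vertices of the probes to one decoy form a cell.
3. Take one chain $a_0,\dots,a_L$. For every $i$, add $K$ probes from the root of the $i$th copy to $a_L$, exactly $\pi(i)$ of them straight. These $2K^2$ probe vertices form a cell.

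The matrix $B$ is irreducible, its largest entry is $2$, and all degrees lie between $5$ and $\Delta=2K^2+M+4$. Let $U_i$ be the set of leaves of the $i$th copy. Every automorphism of the rooted tree $Y$ extends to one of $B$, so $x_m$ and $x_*$ are constant on $U_i$. We write $x_m(U_i)$ and $x_*(U_i)$ for these values.

To compare two copies, enlarge $Y$ to a tree $Y'$ by attaching one new node, called a *port*, to the root and to each bottom vertex. For $y\in Y$ let $X^i_m(y)=x_m(y_i)$. For the port $p$ at $y$, let $X^i_m(p)$ be the total value at time $m$ of the probes from $y_i$. Then $h_m(y_i)$ is the sum of $X^i_m$ over the neighbours of $y$ in $Y'$.

Give the nodes of $Y'$ signs $\varepsilon(y)=\pm1$ that are opposite on adjacent nodes. Because the depth $2\ell$ is even, we can give all ports and all leaves the sign $+1$. For fixed $i\ne j$, define

$$\xi_m(y)=\varepsilon(y)\,\frac{X^i_m(y)-X^j_m(y)}{\mu_m}.$$

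LEMMA 4.3. *We have $\xi_0=0$ and*

$$\xi_{m+1}=T_m\xi_m+(i-j)f_m+(\pi(i)-\pi(j))g_m, \tag{4.3}$$

*where*

1. *$T_m(y,y')\asymp\tau$ if $y$ and $y'$ are adjacent in $Y'$, and $T_m(y,y')=0$ otherwise;*
2. *$f_m\asymp\tau^2D_m(w)^2$ at the port of a bottom vertex whose decoy has pair $w$, and $f_m=0$ elsewhere;*
3. *$g_m\asymp\tau^2D_m(a_L)^2$ at the port of the root, and $g_m=0$ elsewhere.*

*Relation (4.3) and properties 1–3 also hold at the fixed point $x_*$.*

*Proof.* Clearly $\xi_0=0$. For $y\in Y$, the vertices $y_i$ and $y_j$ share a cell, so

$$x_{m+1}(y_i)-x_{m+1}(y_j)=-x_{m+1}(y_i)x_{m+1}(y_j)\bigl(h_m(y_i)-h_m(y_j)\bigr).$$

This gives row $y$ of (4.3). Its nonzero coefficients equal $x_{m+1}(y_i)x_{m+1}(y_j)\mu_m/\mu_{m+1}$, which is $\asymp\tau$ by (3.2).

Now let $p$ be the port at $y$, and let $a$ be the pair that its probes read. Let $b$ be the cell term of these probes plus $x_m(a^+)+x_m(a^-)$, and put

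$$\Phi_\nu(z)=\nu\left(\frac1{b+z+\omega}+\frac1{b+z-\omega}\right)+\frac{2(K-\nu)}{b+z}.$$

If $\nu_i$ of the probes from $y_i$ are straight and $z_i=x_m(y_i)$, then $X^i_{m+1}(p)=\Phi_{\nu_i}(z_i)$. By (4.1), with $H=b+z_i$,

$$X^i_{m+1}(p)-X^j_{m+1}(p)=\Phi_{\nu_j}(z_i)-\Phi_{\nu_j}(z_j)+(\nu_i-\nu_j)\frac{2\phi}H.$$

Between $z_i$ and $z_j$ we have $-\Phi_{\nu_j}'\asymp\mu_{m+1}^2$, and $1/H\asymp\mu_{m+1}$. Dividing by $\mu_{m+1}$ and using the mean value theorem, (3.2) and (4.2) gives row $p$. □

The matrices $T_m$ are nonnegative, so the early imbalance of a decoy cannot be cancelled by anything the decoys do later. Only the chain can oppose it.

THEOREM 4.4. *There are constants $c_0,c_1>0$, depending only on $\Delta$, such that the following hold for all $L\ge j_0$ and all $\gamma\ge0$.*

1. *If $i>j$ and $5\le m\le c_02^L$, then*
$$x_m(U_i)-x_m(U_j)\ge\tfrac12(c_1\tau)^{m+10}\mu_m>0.$$
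2. *If $\pi(i)>\pi(j)$, then*
$$0<\log\frac{x_*(U_i)}{x_*(U_j)}\le2^{-Z},\qquad Z=2^{L-j_0}.$$

*Proof.* 1. Expand (4.3) to write $\xi_m$ at a leaf as a sum over walks in $Y'$ that start at ports. Every term coming from one of the vectors $f_{m'}$ is nonnegative, and we keep just one of them.

Choose $m'\in\{2,3\}$ with $m-m'$ odd. Then $m-m'-1$ is even and at least $2$, so there is a walk of this length to the leaf from the port of its parent. At that port $f_{m'}\ge c\tau^{12}$, by Lemma 4.2. The walk therefore contributes at least $(c_1\tau)^{m+10}$, for a suitable $c_1\le1$.

We have $\|T_m\|_\infty\le C$, so by Lemma 4.1 all the terms coming from the chain have total modulus at most $C^m(\tau/2)^Z$, with $C\ge2$. Hence, at every leaf,

$$\xi_m\ge(c_1\tau)^{m+10}-C^m(\tau/2)^Z.$$

Since $\tau\le1$, the second term is at most half the first provided that $m+10\le Z$ and $2(C/c_1)^{m+10}\le2^Z$. Both conditions hold for $5\le m\le c_02^L$ if $c_0$ is small enough.

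2. At the fixed point put $\lambda(y)=\varepsilon(y)\log(X^i_*(y)/X^j_*(y))$. This has the sign of $\xi_*(y)$. For $y\in Y$, (3.3) shows that $\lambda(y)$ is the product of a number in $[0,\theta]$ and a number between the least and greatest values of $\lambda$ on the neighbours of $y$.

For the port $p$ at $y$ we use the notation of Lemma 4.3. Between $z_i$ and $z_j$, the quantity $-z\Phi_\nu'(z)/\Phi_\nu(z)$ is a weighted mean of $z/(b+z)$ and $z/(b+z\pm\omega)$, and so it lies in $[0,\theta]$. Thus

$$\lambda(p)=\vartheta_p\lambda(y)+\psi_p,\qquad\vartheta_p\in[0,\theta],\qquad\psi_p=\log\frac{K+\nu_i\phi}{K+\nu_j\phi}.$$

At the bottom ports $\psi_p=0$, by Lemma 4.2. At the port of the root $0<\psi_p\le D_*(a_L)^2/4$, by Lemma 4.1 and (4.2).

It follows that $\min\lambda\ge\theta\min(0,\min\lambda)$, whence $\lambda\ge0$. It also follows that $\max\lambda\le\theta\max\lambda+D_*(a_L)^2/4$, whence

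$$\max\lambda\le(1+\Lambda)D_*(a_L)^2/4\le2^{-Z}.$$

Finally, $\xi_*\ge0$ and $\xi_*=T_*\xi_*+(\pi(i)-\pi(j))g_*$. So $\xi_*$ is positive at the port of the root, and it is positive at every neighbour of a node where it is positive. As $Y'$ is connected, it is positive at the leaves. □

## 5. Ranking web pages.

Theorem 4.4 lets us prescribe the true order of $K$ groups of pages independently of the order that the algorithm reports. We now make the two orders opposite and let the groups fill almost the whole graph.

THEOREM 5.1. *Let $0<\eta<1$. There is a constant $C_\eta$ such that, for every sufficiently large even $n$, some connected undirected simple graph on $n$ pages, with maximum degree $O(\eta^{-2})$ and fully indecomposable matrix $G$, has the following properties. For every $\gamma\ge0$, the iteration (2.1) applied to $G+\gamma ee^T$ satisfies:*

1. *A fixed set of at least $(1-\eta)\binom n2$ pairs of pages is inverted in both $r_k$ and $c_k$ at every step*
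$$3\le k\le2^{\eta n/150}.$$
2. *The logarithms of the true scores of each such pair differ by a nonzero amount of at most $2^{-2^{\eta n/150}}$.*
3. *For all $k\ge1$,*
$$d(r_k,r_*),\ d(c_k,c_*)\le C_\eta(1+n\gamma/C_\eta)^{-(2k-1)}.$$

*Proof.* Put $N=n/2$, $K=\lceil5/\eta\rceil\le6/\eta$ and $\pi(i)=K+1-i$. Choose $\ell$ so that

$$10K^2\le\frac{(1-1/K)N}{K4^\ell}<40K^2,$$

and let $M$ be the integer part of the middle expression. For large $n$ we have $\ell\ge1$, and $\Delta\le42K^2+4$. The total number of leaves, $S=KM4^\ell$, satisfies

$$(1-2/K)N\le S\le(1-1/K)N.$$

The other tree vertices, the decoys and the probes from the trees together number at most

$$4^\ell(2K+6+2K^2)+2K^2\le5K^24^\ell=5KS/M\le N/(2K).$$

This leaves at least $N/(2K)$ vertices for the chain. A chain has $6L+2$ vertices besides its padding cell, whose size we may choose from $5$ to $10$. So we can make the total exactly $N$, with

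$$L\ge\frac N{12K}-2\ge\frac{\eta n}{144}-2.$$

For large $n$, both $c_02^{L-1}$ and $Z$ exceed $2^{\eta n/150}$.

Recall that $c_k=x_{2k-1}$ and $r_k=x_{2k}$. By Theorem 4.4, any two pages that replace leaves of different copies of $Y$ are inverted in the stated range, and they satisfy part 2. The number of such pairs is

$$\tfrac12(2S)^2(1-1/K)\ge(1-5/K)\frac{n^2}2\ge(1-\eta)\binom n2.$$

Part 3 is Lemma 3.1. □

Part 3 says that on these graphs damping speeds up the convergence of the scores just as anticipated in [9, §5.1]. It leaves the range in part 1 unchanged. For example, when $\gamma=1$ every entry of the matrix is $1$ or $2$, each step divides the projective error by at least nine, and the ranking is still backwards for $2^{\eta n/150}$ steps.

### 5.1. Practicalities.

The program in [9, Figure 5.1] returns $r_k$ and $c_k$ for the first $k$ at which

$$err_k=\|c_k/c_{k+1}-e\|_1$$

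is at most a given tolerance, where $c_0=e$. On our graphs, a small tolerance gives the wrong order unless it is doubly exponentially small.

COROLLARY 5.2. *Fix $\eta\in(0,1)$ and $t>0$. There is an $\epsilon_0>0$ such that the following holds for all large even $n$. On the graph of Theorem 5.1, with $\gamma=t/n$ and any tolerance between $2^{-2^{\eta n/200}}$ and $\epsilon_0$, both returned vectors invert at least $(1-\eta)\binom n2$ pairs.*

*Proof.* Constants here may depend on $\eta$ and $t$. We first show that the program takes at least three steps. As all degrees are at least $5$, we have $err_0\ge4n$. The vertices $w^\pm$ of a decoy are tied in $c_1=x_1$, and their imbalance in $c_2=x_3$ is bounded below by Lemma 4.2. So $err_1$ is bounded below by a positive constant.

The sources in (4.3) vanish at $m=0$, and no port is adjacent to a leaf. Hence all leaves are tied in $c_2=x_3$. By Theorem 4.4, the ratio $x_5(U_2)/x_5(U_1)$ is bounded away from $1$. So $err_2$ is also bounded below. Choose $\epsilon_0$ below these three bounds.

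For $k\ge1$, the entries of $c_k/c_{k+1}$ are the column sums of a row stochastic matrix, and so they have mean one. Therefore

$$err_k\le n\bigl(\exp d(c_k,c_{k+1})-1\bigr)\le Cn(1+t/C_\eta)^{-(2k-1)}.$$

For large $n$, this is below the tolerance when $k=\lfloor2^{\eta n/150}\rfloor$. The program thus stops within the range of Theorem 5.1. □

## 6. An upper bound.

We now show that for rational damping of moderate size the delay is at most exponential, even on directed graphs of unbounded degree. We use the following special case of a theorem of Jeronimo, Perrucci and Tsigaridas [7, Theorem 1].

THEOREM 6.1. *(Jeronimo-Perrucci-Tsigaridas) Let $z\in\mathbb R^\nu$, with $\nu\ge2$, be the only solution of a system of $m$ polynomial equations and weak inequalities. Suppose that these polynomials, and a further polynomial $g$, have degree at most $2$ and integer coefficients of modulus at most $H$. If $g(z)\ne0$, then*

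$$|g(z)|\ge\left(2^{4+\nu/2}\max\{H,2\nu+2m\}\right)^{-\nu4^\nu}.$$

THEOREM 6.2. *Let $G$ be any zero-one matrix of order $n\ge2$, and let $\gamma=p/q$ with $p$ and $q$ positive integers. Then, for an absolute constant $C$,*

$$R(G,\gamma)\le2+\frac{Cn16^n(n+\log(p+q))}{\log(1+2\gamma)}.$$

*For each fixed rational $t>0$ and all large even $n$,*

$$c\,2^{n/12}\le\max_GR(G,t/n)\le C_t\,n^316^n,$$

*where $c>0$ is absolute and $C_t$ depends only on $t$.*

*Proof.* Let $H=p+q$. The matrix $A'=qG+pee^T$ has integer entries in $[1,H]$, and its balancing vectors are multiples of $r_*$ and $c_*$. The system

$$\mathcal D(r)A'c=e,\qquad\mathcal D(c)A'^Tr=e,\qquad r(1)=1,\qquad r\ge0,\qquad c\ge0$$

has exactly one solution. Since $r=e/(A'c)$, the entries of $r$ differ by a factor of at most $H$. In particular $r\le He$ and $d(e,r_*)\le\log H$.

Apply Theorem 6.1 with $\nu=2n$, $m=4n+1$ and $g=r(u)-r(v)$. If $r_*(u)\ne r_*(v)$, we obtain

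$$\left|\log\frac{r_*(u)}{r_*(v)}\right|\ge H^{-1}\left(2^{n+7}nH\right)^{-2n16^n}. \tag{6.1}$$

Normalising by $c(1)=1$ gives the same bound for $c_*$. All strict inequalities are reproduced once the right side of (2.2) is smaller than that of (6.1). This proves the first assertion, and the upper bound for $\gamma=t/n$ follows.

For the lower bound, use Theorem 4.4 with $K=4$, $M=\ell=1$ and $\pi(i)=5-i$. By the choice of padding, every large even $n$ occurs, and $n=12L+O(1)$. □

Part 2 of Theorem 5.1 shows that the doubly exponential form of (6.1) cannot be improved, even for undirected graphs of bounded degree.

## 7. Concluding remarks.

For the SK algorithm, fast convergence in score is compatible with a ranking that is almost exactly reversed for exponentially many steps. By Proposition 2.1, this combination is impossible for PageRank with fixed rational damping and for HITS. When $n\gamma$ is a fixed positive rational, our lower bound on the number of steps is optimal up to the constant in the exponent.

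These are worst-case results about the exact order. The inverted pages have nearly equal scores, as they must if the scores converge quickly. If log scores within $\epsilon$ of one another are treated as tied, then for fixed $n\gamma>0$ our graphs are ranked in $O(\log(1/\epsilon))$ steps. Thus a polynomial guarantee for ranking by this algorithm needs either such a tolerance or an assumption on the graph that goes beyond bounded degree, symmetry and a spectral gap for $P$.

We have not determined the base of the exponential in Theorem 6.2, and we do not know the smallest maximum degree for which an exponential delay occurs.

## REFERENCES

[1] G. BIRKHOFF, *Extensions of Jentzsch's theorem*, Trans. Amer. Math. Soc., 85 (1957), pp. 219–227.

[2] R. A. BRUALDI AND H. J. RYSER, *Combinatorial Matrix Theory*, Cambridge University Press, 1991.

[3] J.-Y. CAI, M. FÜRER AND N. IMMERMAN, *An optimal lower bound on the number of variables for graph identification*, Combinatorica, 12 (1992), pp. 389–410.

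[4] J. FRANKLIN AND J. LORENZ, *On the scaling of multidimensional matrices*, Linear Algebra Appl., 114/115 (1989), pp. 717–735.

[5] K. HE, *Phase transition of the Sinkhorn-Knopp algorithm*, arXiv:2507.09711, 2025.

[6] K. HE, *Global Sinkhorn convergence and spectral stability of matrix scaling*, arXiv:2611.08963, 2026.

[7] G. JERONIMO, D. PERRUCCI AND E. TSIGARIDAS, *On the minimum of a polynomial function on a basic closed semialgebraic set and applications*, SIAM J. Optim., 23 (2013), pp. 241–255. Numbering follows arXiv:1112.0544.

[8] J. M. KLEINBERG, *Authoritative sources in a hyperlinked environment*, J. Assoc. Comput. Mach., 46 (1999), pp. 604–632.

[9] P. A. KNIGHT, *The Sinkhorn-Knopp algorithm: convergence and applications*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 261–275.

[10] E. PESERICO AND L. PRETTO, *The rank convergence of HITS can be slow*, arXiv:0807.3006, 2008.

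[11] E. PESERICO AND L. PRETTO, *HITS can converge slowly, but not too slowly, in score and rank*, SIAM J. Discrete Math., 26 (2012), pp. 1189–1209.

[12] E. ROWLAND AND J. WU, *The entries of the Sinkhorn limit of an $m\times n$ matrix*, arXiv:2409.02789, 2024.

[13] R. SINKHORN AND P. KNOPP, *Concerning nonnegative matrices and doubly stochastic matrices*, Pacific J. Math., 21 (1967), pp. 343–348.

[14] G. WANG, *Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis*, arXiv:2606.28973, 2026.
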